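# Accumulation of Toll Recalibration Errors in Atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who estimates resource costs from data will revise the tolls as more data arrive, and agents respond to each revision from wherever the previous one left them. In an atomic congestion game, a single sufficiently small estimation error is known to create no new Nash equilibria. We ask whether a stream of such errors is equally harmless, and show that it is not. Consider polynomial costs and any non-negative local linear toll mechanism that charges for some non-constant cost term. For every small error level, we construct a game in which the errors create no new equilibria, yet independent re-estimation drives every improvement path, permanently, to any prescribed inefficiency below the mechanism's worst-case price of anarchy. Conversely, we show that marginal-cost tolls keep an optimal system near-optimal if the errors and their total predictable drift are small.

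Together these results give a sharp threshold for marginal-cost tolls that are computed by averaging bounded, unbiased, independent measurements with step sizes $k^{-\beta}$ and are deployed after $k_0$ measurements. If $2/3<\beta\le1$, a system started at its optimum stays near-optimal forever, uniformly over games of size polynomial in $k_0$. If $0<\beta\le2/3$, some games of size at most $k_0$ end arbitrarily close to the price of anarchy. Both statements hold with probability tending to one as $k_0\to\infty$.

## I. Introduction

Roads, data networks and other shared systems are used by agents who ignore the delays they cause to others. The resulting loss is commonly measured by the *price of anarchy* (PoA), which compares the worst Nash equilibrium with the optimal allocation. When there are many equilibria, however, performance depends on which one the agents occupy.

This distinction matters for toll design. In atomic congestion games, marginal-cost tolls make every optimal allocation an equilibrium. Yet their PoA is $3$ for affine costs and $391$ for quartic costs, compared with $2.5$ and $267.64$ without any tolls [2, Table 1]. The case for such tolls therefore rests on the expectation that a system placed at a good equilibrium will stay there.

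Imperfect knowledge of the costs does not seem to threaten this expectation. Chiu and Ferguson [1] proved that tolls computed from sufficiently accurate cost parameters introduce no new equilibria, and gave a linear program for the worst-case PoA at each error level. Their error is fixed once and for all. A designer who keeps collecting data instead deploys a sequence of slightly different tolls.

In this work, we ask whether the errors in such a sequence accumulate, and for which estimators. We find that arbitrarily small unbiased errors can carry the agents from the optimum essentially all the way to the PoA, without ever enlarging the equilibrium set. Accuracy alone does not decide whether this happens. The running sample mean, whose error is of order $k^{-1/2}$, is safe, whereas independent estimates with the smaller error $k^{-0.9}$ are not. For stochastic approximation with step sizes $\alpha_k=k^{-\beta}$, the dividing line over games of polynomial size is $\sum_k\alpha_k^{3/2}<\infty$. The classical condition $\sum_k\alpha_k^2<\infty$ of Robbins and Monro [3] is not enough.

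The closest earlier work concerns the *price of uncertainty* of Balcan, Blum and Mansour [4], who showed that small cost fluctuations can lead improvement dynamics in potential games to much costlier states. Sharper bounds for adversarial fluctuations in particular classes of games appear in [5], [6]. The idea that small perturbations can snowball is due to this line of work. Our lower bound gives the perturbations less power: they affect only the tolls, are common to all agents, may be random and unbiased, and stay fixed until an equilibrium is reached. It nevertheless holds for every initial state and every order of moves, and it attains the exact worst-case constant. To our knowledge, the separation of safe from unsafe estimators has no counterpart in that literature.

Our results also bear on equilibrium selection. The tradeoff between the best and worst equilibria under exact tolls is studied in [7], and noise in the agents' own decisions in [8]. Hill, Collins and Brown [9] show that exactly worst-case equilibria are fragile, since every agent is indifferent to its optimal action. We show that noise in the tolls can make nearly worst-case equilibria unavoidable. Adaptive toll design is treated in [10], [11] for non-atomic games, whereas our effect relies on the many isolated equilibria of atomic games.

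Our upper bound combines Rosenthal's potential [12] with the conditional variation from the theory of quasimartingales [13]. Our lower bound builds a ratchet, a device familiar from the physics of Brownian motors [14]. It uses shared resources to control the order of moves, as hardness constructions for congestion games do [15], and it uses a small gadget repeatedly to drive a large one, as in [6]. The two bounds are linked by a discrete form of the argument behind Doob's upcrossing inequality and Tanaka's formula.

Sec. II sets up the model. Sec. III bounds the loss by the drift of the estimator, and Sec. IV constructs games in which errors accumulate. Sec. V derives the threshold $2/3$ and gives an update schedule that avoids the loss.

## II. Preliminaries

We use the model of [1], with an arbitrary number of agents. Fix non-negative, non-decreasing basis functions $b_1,\dots,b_m$ on the positive integers. In a game $G$, each agent $i$ selects a set of resources $a_i\in\mathcal A_i\subseteq2^E$, and $|a|_e$ denotes the number of agents on resource $e$. The cost of $e$ is $\ell_e=\sum_j\gamma_{e,j}b_j$, with $\gamma_{e,j}\ge0$. The system cost and its minimum are
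$$\mathcal L(a):=\sum_{e\in E}|a|_e\,\ell_e(|a|_e),\qquad \mathcal L^\star:=\min_a\mathcal L(a),$$
and we assume $\mathcal L^\star>0$. The *size* of $G$ is the larger of $|E|$ and $\sum_i|\mathcal A_i|$.

A local linear toll mechanism $T$ is specified by functions $\tau_j=T(b_j)$, which we take to be **non-negative** throughout. The designer works with estimates $\tilde\gamma_{e,j}=(1+\mu_{e,j})\gamma_{e,j}$, where $\mu\in[-1,1]^M$ is the relative error and $M:=|E|m$. Agent $i$ then experiences the cost
$$J_i(a;\mu):=\sum_{e\in a_i}\sum_{j=1}^m\gamma_{e,j}\big[b_j(|a|_e)+(1+\mu_{e,j})\tau_j(|a|_e)\big].$$

A unilateral move is *improving* if it strictly lowers the mover's cost. The set $\mathcal A^{NE}(G,\mu)$ of pure Nash equilibria consists of the allocations with no improving move. The worst-case PoA of $T$ under exact parameters is
$$\rho(T):=\sup_G\ \max_{a\in\mathcal A^{NE}(G,0)}\mathcal L(a)/\mathcal L^\star .$$
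We write $\|\cdot\|$ for the maximum norm. By [1, Cor. 1], each game $G$ has some $\delta>0$ such that
$$\mathcal A^{NE}(G,\mu)\subseteq\mathcal A^{NE}(G,0)\quad\text{whenever }\|\mu\|\le\delta.\tag{1}$$

Now let the designer deploy tolls with error $\mu^k$ in periods $k=k_0,k_0+1,\dots$

**Definition 1.** An *adjustment path* from an initial allocation $a^{k_0-1}$ is a sequence $(a^k)_{k\ge k_0}$ in which $a^k\in\mathcal A^{NE}(G,\mu^k)$ is obtained from $a^{k-1}$ by finitely many moves, possibly none, that are improving under $\mu^k$. When the errors are random, both $(\mu^k)$ and $(a^k)$ are adapted to a filtration $(\mathcal F_k)$.

Every improving move lowers Rosenthal's potential [12], so adjustment paths exist. Here the potential is $\Phi(a;\mu)=\Phi(a)+\langle\mu,\psi(a)\rangle$, where
$$\Phi(a):=\sum_{e,j}\gamma_{e,j}\sum_{u=1}^{|a|_e}\big[b_j(u)+\tau_j(u)\big],\qquad \psi_{e,j}(a):=\gamma_{e,j}\sum_{u=1}^{|a|_e}\tau_j(u).$$
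Since $\|\psi(a)\|_1\le\Phi(a)$, we have
$$(1-\|\mu\|)\,\Phi(a)\le\Phi(a;\mu)\le(1+\|\mu\|)\,\Phi(a).\tag{2}$$
The marginal-cost mechanism $T^{mc}$ has $\tau_j(u)=(u-1)(b_j(u)-b_j(u-1))$. Its potential telescopes to $\Phi=\mathcal L$.

## III. Robustness Under Estimators with Small Drift

By (2), a period with error at most $\delta<1$ multiplies $\Phi$ by at most $(1+\delta)/(1-\delta)$. Iterating this estimate is too crude over an infinite horizon. Because agents cannot foresee the next revision, only its predictable part needs to be counted. Define
$$D:=\mathbb E\sup_{k\ge k_0}\|\mu^k\|,\qquad V:=\sum_{k\ge k_0}\mathbb E\,\big\|\mathbb E[\mu^{k+1}-\mu^k\mid\mathcal F_k]\big\|.$$

**Proposition 1.** *In any game, let an adjustment path start from a minimizer of $\Phi$. Then, for every $\epsilon\in(0,1]$,*
$$\mathbb P\Big(\sup_{k\ge k_0}\Phi(a^k)>(1+\epsilon)\min_a\Phi(a)\Big)\le\frac{3D+2V}{\epsilon}.$$
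*Under $T^{mc}$, this bounds the probability that a system started at its optimum ever costs more than $(1+\epsilon)\mathcal L^\star$.*

*Proof.* Scale the costs so that $\min_a\Phi(a)=1$. Put $Y_k:=\Phi(a^k;\mu^k)$ and $\bar\mu:=\sup_k\|\mu^k\|\le1$. Let $S$ be the first period with $\Phi(a^k)>1+\epsilon$. Improving moves lower the current potential, so $Y_{k_0}\le1+\bar\mu$ and
$$Y_{k+1}\le\Phi(a^k;\mu^{k+1})=Y_k+\langle\mu^{k+1}-\mu^k,\psi(a^k)\rangle .$$
The vector $\psi(a^k)\mathbf 1\{k<S\}$ is $\mathcal F_k$-measurable and has $1$-norm at most $2$. Conditioning on $\mathcal F_k$ and summing over $k$ gives, for every $t\ge k_0$,
$$\mathbb E\,Y_{\min(S,t)}\le1+D+2V.$$
On the other hand, (2) gives
$$Y_{\min(S,t)}\ge(1-\bar\mu)\big(1+\epsilon\mathbf 1\{S\le t\}\big)\ge1+\epsilon\mathbf 1\{S\le t\}-2\bar\mu .$$
Hence $\epsilon\,\mathbb P(S\le t)\le3D+2V$. Let $t\to\infty$. ∎

## IV. Worst-Case Accumulation of Small Errors

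We next construct games that convert fluctuations of the estimate into lasting inefficiency.

**Assumption 1.** For some $j$, the function $b_j$ is unbounded, $b_j(1)>0$, and $\tau_j$ is not identically zero.

For the polynomial basis $\{1,u,\dots,u^d\}$, this says that some non-constant monomial is tolled. It holds for $T^{mc}$ whenever $d\ge1$.

Given real numbers $z_{k_0},\dots,z_k$ and a threshold $\theta>0$, delete all terms of absolute value less than $\theta$. We call each sign change in the remaining sequence a *$\theta$-swing*.

**Proposition 2.** *Let Assumption 1 hold and let $1<r<\rho(T)$. There are constants $c,C>0$, depending only on the basis, $T$ and $r$, with the following property. For each $\theta\in(0,c^2]$ there is a game $G_\theta$ of size at most $C/\theta$, with two distinguished entries $\mu',\mu''$ of its error vector, such that:*

1. *$\mathcal A^{NE}(G_\theta,\mu)\subseteq\mathcal A^{NE}(G_\theta,0)$ whenever $\|\mu\|\le c\sqrt\theta$.*
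2. *Suppose $\|\mu^k\|\le c\sqrt\theta$ for all $k\ge k_0$. Let $N_k$ be the number of $\theta$-swings of $z:=(\mu'-\mu'')/2$ in periods $k_0,\dots,k$. Then every adjustment path, from every initial allocation, satisfies*
$$\frac{\mathcal L(a^k)}{\mathcal L^\star}\ \ge\ 1+(r-1)\min\Big\{1,\frac{\theta N_k}{C}\Big\}\qquad\text{for all }k\ge k_0.\tag{3}$$

*Proof.* The game consists of many small *cells* arranged in a cycle, each with a costly equilibrium. A *leader* and a group of *followers* travel around the cycle. Swings push them forward, they cannot move backward, and every cell they visit is left in its costly equilibrium.

Let $b,\tau$ be the functions in Assumption 1, and put $f:=b+\tau$. A *resource of weight $w$* has cost $wb$. At load $u$ and error $\mu_e$, each of its users pays
$$wf(u)+w\mu_e\tau(u)\in[\,wb(u),\,2wf(u)\,].$$

**Step 1: the cell.** Choose a game $G_0$, with $n_0$ agents, that has an equilibrium $a^\circ\in\mathcal A^{NE}(G_0,0)$ costing more than $r$ times the optimum. Give each agent $i$ a new private resource of weight $\zeta$, called a *trigger*, and add it to each action of $i$ other than $a_i^\circ$. Call the resulting game $\Gamma$. Let $L^\circ_\Gamma$ be its system cost at $a^\circ$ and $L^\star_\Gamma$ its optimal cost. Fix $\zeta>0$ small enough that $L^\circ_\Gamma>rL^\star_\Gamma$.

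Let $\bar J$ be the largest cost of any agent at any allocation of $G_0$ under exact tolls. An error $\mu$ changes each such cost by at most $\|\mu\|\bar J$. Choose an integer $H\ge1$ with $\zeta b(H+1)>2\bar J$. Choose $\delta_0\in(0,1]$ such that $2\delta_0\bar J\le\zeta b(1)$ and (1) holds for $\Gamma$ with radius $\delta_0$. For errors of size at most $\delta_0$, we then have:

- **(C1)** At $a^\circ$, no agent of $\Gamma$ has an improving move, however many outside agents use the triggers.
- **(C2)** If $H$ outside agents use every trigger, then $a_i^\circ$ is strictly dominant for each agent $i$ of $\Gamma$.
- **(C3)** If no outside agent uses a trigger, every equilibrium of $\Gamma$ is also an equilibrium under exact tolls.

Indeed, a deviation from $a^\circ$ saves at most $2\delta_0\bar J$ in $G_0$ and costs at least $\zeta b(1)$ on the trigger, which gives (C1). In (C2), the trigger alone costs more than $2\bar J$, while $a_i^\circ$ costs at most $2\bar J$. Property (C3) is (1). All three properties survive a common rescaling of the costs of $\Gamma$.

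**Step 2: the game.** Since $f$ is unbounded, there is a load $x$ with $\Delta:=f(x+1)-f(x)>0$. Fix a load $y$ with $\tau(y)>0$, and put $\bar\tau:=\max\{\tau(x),\tau(x+1)\}$. Choose $c\in(0,\delta_0]$ with $160c^2H\bar\tau\le\Delta$. For $\theta\le c^2$, set
$$\delta:=c\sqrt\theta,\qquad g:=\frac{\theta}{2H},\qquad B:=2\delta,\qquad \eta:=\frac{g}{16\,\zeta n_0\max_{u\le H+1}f(u)} .$$
Then $\theta\le\delta\le\delta_0$ and $B\ge4g$.

Let $K\ge4$ be an even integer, to be fixed in Step 5. Choose $s$ with $K\le2^{s-1}<2K$, and choose distinct vectors $v_p\in\mathbb F_2^s$, for $p\in\mathbb Z_K$, whose first coordinate is $1$. Any three of these vectors are linearly independent.

The game contains $K$ disjoint copies of $\Gamma$, indexed by $\mathbb Z_K$, each with its costs multiplied by $\eta$. It also contains one leader and $H$ followers, each of whom chooses a *position* in $\mathbb Z_K$. Positions determine the resources they use, as follows.

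*Triggers.* A follower at position $q$ uses all triggers of cell $q$.

*Sensors.* There are two resources $e_0,e_1$ of weight $1/(2\tau(y))$, whose errors are $\mu'$ and $\mu''$. The leader at position $p$ uses $e_{p\bmod2}$. Both sensors also carry $y-1$ background agents, who have only one action.

*Links.* Each follower has a separate set of resources, called its link, that is also available to the leader. Every link resource carries $x-1$ background agents. A link has two parts.

- It has two resources of weight $g/\Delta$, numbered $0$ and $1$. The leader at $p$ uses number $p\bmod2$, and the follower at $q$ uses number $(q+1)\bmod2$.
- It has a resource of weight $8B/(2^s\Delta)$ for each $\omega\in\mathbb F_2^s$. The leader at $p$ uses those with $\langle v_p,\omega\rangle=1$. The follower at $q$ uses those with $\langle v_q,\omega\rangle=\langle v_{q+1},\omega\rangle=0$.

In the first part, the two agents share a resource exactly when $p-q$ is odd. In the second part, the leader always uses one half of the resources and the follower one quarter. They share none if $p\in\{q,q+1\}$, and one eighth otherwise. Under exact tolls, each of the two therefore pays on the link a constant plus $U(p-q)$, where
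$$U(0)=0,\qquad U(1)=g,\qquad U(t)\ge B\quad\text{for }t\in\mathbb Z_K\setminus\{0,1\}.$$

**Step 3: improving moves.** Let $\|\mu\|\le\delta$. On a link, the leader and the follower each use total weight at most $5B/\Delta$. The errors thus change what either pays there by at most
$$5B\delta\bar\tau/\Delta=10c^2\theta\bar\tau/\Delta\le g/8.$$
By the choice of $\eta$, a follower pays at most $g/8$ on triggers. Up to additive terms that do not depend on the allocation, the costs are therefore
$$J_{\text{follower }h}=U(p-q_h)\pm\frac g4,\qquad J_{\text{leader}}=(-1)^p\frac z2+\sum_{h=1}^HU(p-q_h)\pm\frac\theta{16},$$
where $\pm t$ denotes a quantity of absolute value at most $t$. The leader's cost does not depend on the actions of the cell agents.

Say that the allocation is *at rest at $p$* if the leader and all followers are at $p$. With the leader at $p$, the formulas above give the following.

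- **(R1)** Position $p$ is each follower's unique best response. From $p-1$, the move to $p$ is a follower's only improving move.
- **(R2)** If all followers are in $\{p-1,p\}$, a move of the leader to $p'$ can be improving only if $p'-q_h\in\{0,1\}$ for every $h$. Any other move raises its cost by at least $B-\theta/2-\delta-\theta/8>0$.
- **(R3)** At rest, the leader's only possible improving move is to $p+1$, and this move changes its cost by $\theta/2-(-1)^pz\pm\theta/8$. It is improving if $(-1)^pz\ge\theta$, and it is not improving if $(-1)^pz\le0$.

We can now prove part 1. By (R1), an equilibrium under $\mu$ is at rest at some $p$. By (C2), cell $p$ is at $a^\circ$. By (C3), every other cell is in equilibrium under exact tolls. Applying (C1), (R1) and (R3) with $\mu=0$ shows that the remaining agents have no improving move under exact tolls either.

**Step 4: the dynamics.** Each $a^k$ is at rest at some position $p_k$. We claim that $p_{k+1}\in\{p_k,p_k+1\}$.

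Consider a period that begins at rest at $p$. If the leader or a follower moves at all, the first such move takes the leader to $p+1$, and then $(-1)^pz>0$. While the leader remains there, followers can only move from $p$ to $p+1$, by (R1). The leader cannot move again in this period, as the following three cases show.

- If all followers are at $p$, then (R2) allows only a return to $p$. This reverses an improving move, so it is not improving.
- If the followers are split between $p$ and $p+1$, then (R2) allows no move.
- If all followers are at $p+1$, then (R3) allows no move, because $(-1)^{p+1}z<0$.

This proves the claim.

By (R3), $p_k$ is odd whenever $z_k\ge\theta$ and even whenever $z_k\le-\theta$. The position has therefore advanced at least $N_k$ times between periods $k_0$ and $k$. By (C2), cell $p_t$ is at $a^\circ$ at the end of period $t$, and by (C1) it stays there forever. Hence, in $a^k$, at least $1+\nu$ cells are at $a^\circ$, where $\nu:=\min\{N_k,K-1\}$.

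**Step 5: the cost.** Consider any allocation at rest at $p$ in which cell $p$ is at $a^\circ$. Let $W$ be the system cost incurred on the sensors, the links and the resources of cell $p$. By symmetry, $W$ is the same for all such allocations. The total weight of a link is $(2g+8B)/\Delta$, so $W\le C_1$ for a constant $C_1$ independent of $\theta$ and $K$.

Placing the other $K-1$ cells at their optimum gives
$$\mathcal L^\star\le\bar{\mathcal L}:=W+\eta(K-1)L^\star_\Gamma .$$
Step 4 gives
$$\mathcal L(a^k)\ge\bar{\mathcal L}+\eta\nu(L^\circ_\Gamma-L^\star_\Gamma).$$
Let $K$ be the least even integer, at least $4$, with
$$\eta(K-1)(L^\circ_\Gamma-rL^\star_\Gamma)\ge(r-1)C_1.$$
Then $\eta(K-1)(L^\circ_\Gamma-L^\star_\Gamma)\ge(r-1)\bar{\mathcal L}$, and so
$$\frac{\mathcal L(a^k)}{\mathcal L^\star}\ge\frac{\mathcal L(a^k)}{\bar{\mathcal L}}\ge1+(r-1)\frac{\nu}{K-1}.$$
Finally, $\eta$ is a constant multiple of $\theta$, so $K=O(1/\theta)$, and the game has size $O(K)$. A large enough $C$ yields both (3) and the size bound. ∎

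The range $r<\rho(T)$ is best possible. Whenever the errors create no new equilibria, every $a^k$ is an equilibrium under exact tolls and so costs at most $\rho(T)\mathcal L^\star$.

The simulations in [1] draw independent uniform errors. If these errors are redrawn in every period, Prop. 2 gives the following.

**Corollary 1.** *Let Assumption 1 hold and let $1<r<\rho(T)$. For every sufficiently small $\delta>0$, there is a game of size $O(1/\delta)$ that satisfies (1) and has the following property. If all errors are independent and uniform on $[-\delta,\delta]$, then after a random number of periods with mean $O(1/\delta)$, every adjustment path satisfies $\mathcal L(a^k)\ge r\mathcal L^\star$ forever.*

*Proof.* Let $\delta\le c^2/2$ and $\theta:=\delta/2$, so that $\delta\le c\sqrt\theta$. In each period, the events $z\ge\theta$ and $z\le-\theta$ each have probability $1/8$. The expected time needed for $\lceil C/\theta\rceil$ swings is thus at most $8(\lceil C/\theta\rceil+1)$. Now apply Prop. 2. ∎

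Under $T^{mc}$, a system that starts at its optimum and keeps any *one* of these estimates loses a factor of at most $(1+\delta)/(1-\delta)$, by (2). The loss in Cor. 1 is therefore caused by updating. The same bound, applied in each period, shows that order $1/\delta$ periods are necessary.

## V. A Threshold for Recursive Estimators

Suppose that in each period $k\ge1$ the designer observes $(1+\xi^k_{e,j})\gamma_{e,j}$ for every parameter. The noises $\xi^k_{e,j}$ are independent draws from a fixed distribution on $[-1,1]$ with mean $0$ and variance $\sigma^2>0$, and $\xi^{k+1}$ is independent of $\mathcal F_k$. The designer averages the observations recursively, so that
$$\mu^k=(1-\alpha_k)\mu^{k-1}+\alpha_k\xi^k,\qquad\alpha_k=k^{-\beta},\qquad0<\beta\le1.\tag{4}$$
Each of these estimators is consistent, and $\beta=1$ gives the sample mean. Tolls are deployed from period $k_0$ onward, so a large $k_0$ makes all deployed tolls accurate.

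**Proposition 3.** *Let the errors follow (4).*

1. *Let $2/3<\beta\le1$, $T=T^{mc}$, $k_0\ge3$ and $\epsilon\in(0,1]$. In every game, every adjustment path that starts at an optimal allocation satisfies*
$$\mathbb P\Big(\sup_{k\ge k_0}\mathcal L(a^k)>(1+\epsilon)\mathcal L^\star\Big)\le\frac{C_\beta}{\epsilon}\sqrt{\log(2Mk_0)}\;k_0^{\,1-3\beta/2},$$
*where $C_\beta$ depends only on $\beta$.*

2. *Let $0<\beta<1$, let Assumption 1 hold, and let $1<r<\rho(T)$. There are constants $R$ and $c'>0$ and, for each large $k_0$, a game of size at most $k_0$, such that the following holds with probability tending to $1$ as $k_0\to\infty$. No deployed toll creates a new equilibrium, and every adjustment path, from every initial allocation, satisfies for all $k\ge Rk_0$*
$$\frac{\mathcal L(a^k)}{\mathcal L^\star}\ge\begin{cases}r,&\beta\le2/3,\\[2pt]1+c'k_0^{\,1-3\beta/2},&\beta>2/3.\end{cases}$$

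*Proof.* The vector $\mu^k$ is a convex combination of $\xi^1,\dots,\xi^k$. The sum $w_k$ of the squared coefficients satisfies $w_1=1$ and $w_k=(1-\alpha_k)^2w_{k-1}+\alpha_k^2$. Since $k^\beta-(k-1)^\beta\le1$, we have $(1-\alpha_k)\alpha_{k-1}\le\alpha_k\le\alpha_{k-1}$. Induction then gives
$$\alpha_k/2\le w_k\le\alpha_k.\tag{5}$$
By Hoeffding's lemma, each entry of $\mu^k$ is sub-Gaussian with variance factor $\alpha_k$. The standard tail and maximal inequalities [16, Ch. 2] give
$$\mathbb P(\|\mu^k\|>t)\le2Me^{-t^2/(2\alpha_k)},\qquad\mathbb E\|\mu^k\|\le\sqrt{2\alpha_k\log(2M)}.\tag{6}$$

**Part 1.** We have $\mathbb E[\mu^{k+1}-\mu^k\mid\mathcal F_k]=-\alpha_{k+1}\mu^k$. By (6),
$$V\le\sqrt{2\log(2M)}\sum_{k\ge k_0}k^{-3\beta/2}=O\Big(\sqrt{\log(2M)}\;k_0^{\,1-3\beta/2}\Big).$$
The numbers $t_k:=\sqrt{6\alpha_k\log(2Mk)}$ decrease for $k\ge3$, and (6) gives $\mathbb P(\|\mu^k\|>t_k)\le k^{-3}$. Hence $D\le t_{k_0}+\sum_{k\ge k_0}k^{-3}$. Since $k_0^{-\beta/2}\le k_0^{1-3\beta/2}$, the claim follows from Prop. 1.

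**Part 2.** Take the game $G_\theta$ of Prop. 2 with $\theta:=k_0^{-3\beta/4}$. For large $k_0$, its size is at most $k_0$. By (6),
$$\mathbb P\big(\|\mu^k\|>c\sqrt\theta\text{ for some }k\ge k_0\big)\le2mk_0\sum_{k\ge k_0}e^{-c^2k^{\beta/4}/2}\longrightarrow0 .$$
So Prop. 2 applies with probability tending to $1$. It remains to count the number $N$ of $\theta$-swings in periods $k_0,\dots,k_1$, where $k_1:=Rk_0$ for a fixed integer $R\ge2$. Below, sums without limits run over $k_0\le k<k_1$.

The signal obeys
$$z_{k+1}-z_k=\alpha_{k+1}(\chi_{k+1}-z_k),\tag{7}$$
where the $\chi_k\in[-1,1]$ are independent, with mean $0$ and variance $\sigma^2/2$. For large $k_0$, its increments from period $k_0$ on have absolute value at most $2\alpha_{k_0}\le\theta$.

Let $\pi_k:=-\operatorname{sign}(z_t)$, where $t$ is the last period in $[k_0,k]$ with $|z_t|\ge\theta$, and let $\pi_k:=0$ if there is no such period. Summation by parts gives
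$$\sum\pi_k(z_{k+1}-z_k)=\pi_{k_1}z_{k_1}-\pi_{k_0}z_{k_0}+\sum(\pi_k-\pi_{k+1})z_{k+1}.$$
The sequence $\pi$ leaves $0$ at most once and reverses sign exactly $N$ times. Whenever $\pi_{k+1}\ne\pi_k$, the signal has just crossed $\theta$ or $-\theta$, so $|z_{k+1}|\le2\theta$. Also $\pi_{k_1}z_{k_1}\le\theta$. The right-hand side is thus at most $4\theta N+3\theta+|z_{k_0}|$.

On the left-hand side, substitute (7) and use $-\pi_kz_k\ge|z_k|-2\theta$. This yields
$$4\theta N\ \ge\ A+X-2\theta\sum\alpha_{k+1}-3\theta-|z_{k_0}|,\tag{8}$$
where
$$A:=\sum\alpha_{k+1}|z_k|,\qquad X:=\sum\alpha_{k+1}\pi_k\chi_{k+1}.$$
We compare these terms with $\Lambda:=\sum\alpha_{k+1}^{3/2}=\Theta(k_0^{\,1-3\beta/2})$.

*The mean of $A$.* We have $\mathbb Ez_k^2=\sigma^2w_k/2$ and $\mathbb Ez_k^4\le3w_k^2$. Hölder's inequality and (5) give
$$\mathbb E|z_k|\ge\frac{(\mathbb Ez_k^2)^{3/2}}{(\mathbb Ez_k^4)^{1/2}}\ge\frac{\sigma^3}{7}\sqrt{\alpha_k}.$$
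Hence $\mathbb EA\ge\sigma^3\Lambda/7$.

*The fluctuations.* For each $l$, the sum $\sum_{k\ge l}\alpha_{k+1}\prod_{i=l+1}^k(1-\alpha_i)$ telescopes and is at most $1$. As a function of the independent variables $z_{k_0},\chi_{k_0+1},\dots,\chi_{k_1}$, the quantity $A$ is therefore $1$-Lipschitz in $z_{k_0}$ and $\alpha_l$-Lipschitz in $\chi_l$. The Efron–Stein inequality [16, Thm. 3.1] gives
$$\operatorname{Var}A\le\alpha_{k_0}+\sum\alpha_{k+1}^2.$$
The terms of $X$ are martingale differences, so $\mathbb EX^2\le\sum\alpha_{k+1}^2$. Also $\mathbb Ez_{k_0}^2\le\alpha_{k_0}$. These three bounds are $O(k_0^{-\beta}+k_0^{1-2\beta})$, which is $o(\Lambda^2)$ because $\beta<1$.

*The remaining terms.* We have $2\theta\sum\alpha_{k+1}+3\theta=O(k_0^{\,1-7\beta/4})=o(\Lambda)$.

By (8) and Chebyshev's inequality, $\theta N\ge\sigma^3\Lambda/32$ with probability tending to $1$. Since $N_k\ge N$ for all $k\ge k_1$, the claim follows from (3) in each of three cases.

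- If $\beta<2/3$, take $R=2$. Then $\Lambda\to\infty$.
- If $\beta=2/3$, then $\Lambda\to\log R$. Take $R$ with $\sigma^3\log R>32C$.
- If $\beta>2/3$, take $R=2$. Then $\Lambda\ge2^{-3/2}k_0^{\,1-3\beta/2}$. ∎

Thus, for marginal-cost tolls on affine games of size polynomial in $k_0$, the worst-case long-run cost ratio of a system started at its optimum tends to $1$ when $\beta>2/3$ and to $3$ when $\beta\le2/3$. In the second regime, the guarantee is worse than the value $5/2$ obtained by charging no tolls. For $2/3<\beta<1$, the two parts of Prop. 3 also determine the worst-case loss, $k_0^{1-3\beta/2}$, up to a factor of order $\sqrt{\log k_0}$. This is polynomially larger than the order $k_0^{-\beta/2}$ of the deployed errors.

Greater accuracy does not by itself help. Let the errors be independent and uniform on $[-k^{-0.9},k^{-0.9}]$, and take $\theta=(2k_0)^{-0.9}/2$ in Prop. 2. For large $k_0$, all deployed errors are at most $c\sqrt\theta$. In each period up to $2k_0$, the events $z\ge\theta$ and $z\le-\theta$ each have probability at least $1/8$. The number of swings is therefore of order $k_0$, so $\theta N_{2k_0}\to\infty$ in probability and the cost ratio reaches $r$.

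Revising the tolls less often does help, with no change to the estimator.

**Corollary 2.** *Let $0<\beta\le1$ and $T=T^{mc}$. Suppose the designer runs (4) but revises the tolls only in periods $k_0,2k_0,4k_0,\dots$ Then, in every game and for every $\epsilon\in(0,1]$, every adjustment path that starts at an optimal allocation satisfies*
$$\mathbb P\Big(\sup_{k\ge k_0}\mathcal L(a^k)>(1+\epsilon)\mathcal L^\star\Big)\le\frac{7\sqrt{2\log(2M)}}{\epsilon\,(1-2^{-\beta/2})}\;k_0^{-\beta/2}.$$

*Proof.* No agent moves between revisions, so we apply Prop. 1 to the sequence of revision periods. With $Q:=\sum_{i\ge0}\mathbb E\|\mu^{2^ik_0}\|$, we have $D\le Q$ and $V\le2Q$. Bound $Q$ by (6) and sum the geometric series. ∎

## VI. Conclusion and Future Work

We examined atomic congestion games whose tolls are repeatedly recomputed from noisy cost estimates. Under Assumption 1, errors too small to create any new equilibrium can force the system arbitrarily close to the price of anarchy. For marginal-cost tolls, the loss from an optimal start is controlled by the size and predictable drift of the errors. For step sizes $k^{-\beta}$ and games of polynomial size, it vanishes exactly when $\beta>2/3$, and revising tolls only at doubling times makes it vanish for every $\beta\in(0,1]$.

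Our lower bounds are worst-case statements in which the game depends on the error scale. Some such dependence is unavoidable: in a fixed game, sufficiently small errors admit no improving move that raises $\Phi$. The construction also uses general action sets and a growing number of agents. It remains open whether the same threshold holds for routing on networks or with a fixed number of agents, and whether the logarithmic factor in Prop. 3 is necessary.

## References

[1] C.-Y. Chiu and B. L. Ferguson, "Robustness of incentive mechanisms against system misspecification in congestion games," arXiv:2505.11791, 2025.

[2] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," *ACM Trans. Econ. Comput.*, vol. 9, no. 3, 2021.

[3] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[4] M.-F. Balcan, A. Blum, and Y. Mansour, "The price of uncertainty," in *Proc. ACM EC*, 2009.

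[5] M.-F. Balcan, F. Constantin, and S. Ehrlich, "The snowball effect of uncertainty in potential games," in *Proc. WINE*, 2011.

[6] Y. Bai and A. Sun, "The price of uncertainty for social consensus," arXiv:2508.17557, 2025.

[7] R. Chandan, D. Paccagnan, and J. R. Marden, "The unintended consequences of minimizing the price of anarchy in congestion games," arXiv:2107.06331, 2021.

[8] P. Penna, "The price of anarchy and stability in general noisy best-response dynamics," arXiv:1512.04017, 2015.

[9] C. Hill, B. Collins, and P. N. Brown, "On the fragility of worst-case Nash equilibria in atomic congestion games," arXiv:2609.12220, 2026.

[10] C.-Y. Chiu and S. Sastry, "Parameter estimation in optimal tolling for traffic networks under the Markovian traffic equilibrium," in *Proc. ACC*, 2024.

[11] Q. Cui, M. Fazel, and S. S. Du, "Learning optimal tax design in nonatomic congestion games," arXiv:2402.07437, 2024.

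[12] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *Int. J. Game Theory*, vol. 2, 1973.

[13] D. L. Fisk, "Quasi-martingales," *Trans. Amer. Math. Soc.*, vol. 120, 1965.

[14] P. Reimann, "Brownian motors: noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[15] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *Proc. ACM STOC*, 2008.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
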